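\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for the Size of the Intersection of $q$-ary Hamming Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Junnila, Laihonen, Lehtil\"a and Padavu Devaraj recently found an exact formula for the number of words common to $s$ Hamming balls of arbitrary radii over a $q$-ary alphabet. For fixed $q\ge3$, $d\ge2$ and $t\ge\lceil d/2\rceil$ and sufficiently large length, they also characterized the triples of centers with minimum distance at least $d$ whose balls of radius $t$ have the largest intersection, except when $q=6$ and $d$ is odd. We give short, self-contained proofs of both results. The formula is read off from one polynomial identity, and the characterization comes from the triangle inequality applied position by position. One further count settles the exceptional case in the same range of parameters: for $q=6$, odd $d$ and $t>\lceil d/2\rceil$, the optimal configuration changes between $d=9$ and $d=11$.
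\end{abstract}

\section{Introduction}

This paper concerns the number of words that lie in several $q$-ary Hamming balls at once. In Levenshtein's sequence reconstruction problem~\cite{Lev} and in associative memories~\cite{YB}, this number governs how many noisy copies of a codeword are needed to narrow it down to a short list. Junnila, Laihonen, Lehtil\"a and Padavu Devaraj~\cite{JLLP} proved two main results about it: a general exact formula~\cite[Theorem~3]{JLLP} and, for large lengths, a description of the optimal centers of three balls~\cite[Theorems~25 and~26]{JLLP}. Our aim is to prove both at full strength by simpler arguments. No result of~\cite{JLLP} is used in the proofs.

We begin with the notation. Let $\Z_q=\{0,1,\dots,q-1\}$ and $[1,s]=\{1,\dots,s\}$. For $\bu,\bc\in\Z_q^n$, the \emph{Hamming distance} $d(\bu,\bc)$ counts the positions $h$ with $u_h\ne c_h$. Given a set $S=\{\bc^1,\dots,\bc^s\}\subseteq\Z_q^n$ of $s$ \emph{centers} and a list $T=(t_1,\dots,t_s)$ of nonnegative integer radii, we put
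\[
I_T(S)=\{\bu\in\Z_q^n\mid d(\bu,\bc^m)\le t_m\text{ for all }m\in[1,s]\},
\]
and we write $I_t(S)$ when every radius is $t$. The least distance between two different centers is $\dmin(S)$, and
\[
N_t^q(s,d)=\max\{|I_t(S)|\mid S\subseteq\Z_q^n,\ |S|=s,\ \dmin(S)\ge d\}.
\]
A set of three centers is called a \emph{triple}. The next example shows the two configurations that compete when $d$ is odd.

\begin{example}
Let $q\ge3$, $S=\{1000,0101,0012\}$ and $U=\{0000,1110,2220\}$. All distances within either triple equal $3$. The set $I_2(S)$ consists of the $q$ words that begin with $000$, whereas $I_2(U)$ consists of the six permutations of $012$ followed by $0$. Which triple is better thus depends on how $q$ compares with $6$.
\end{example}

\subsection{Related Work}

Levenshtein~\cite{Lev} computed the intersection of two balls of equal radius. For three binary balls, the size depends on the centers only through their distances~\cite{CHLL}, but this fails over larger alphabets~\cite{Hon}. Yaakobi and Bruck~\cite{YB} found $N_t^2(3,d)$ for large $n$, and Vu, Wang and Vu~\cite{VWV} studied its growth when $t$ and $d$ are linear in $n$. The only earlier proofs of the two results that we know of are those of~\cite{JLLP}, part of which appeared in conference papers such as~\cite{ITW}. We build on the following ideas.
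\begin{itemize}
\item Positions are grouped in~\cite{JLLP} by the partitions they induce on the centers. This device is also familiar from the closest string problem~\cite{GNR}, as is the use of majority symbols for three strings~\cite{Amir}.
\item Factoring a distance enumerator over the positions is a standard technique. The case of two centers appears, for instance, in~\cite{ZC}, and a related product for binary triples in~\cite{Kro}.
\item The strategy of comparing triples by their numbers of central words is that of~\cite{JLLP}. Our Lemma~\ref{lemCompare} is a variant of their Lemma~16, and the values in our Lemma~\ref{lemSmallest} were found by them.
\item For $q=6$, the conclusion of~\cite{JLLP} suggests counting words at the next radius. We carry out that suggestion.
\end{itemize}

The original proof of the formula is a direct count. The product identity performs that count without relabeling symbols and without separating $q>s$ from $q\le s$. The larger saving is for three balls. There, \cite{JLLP} first finds the smallest radius of a ball containing any given equidistant triple, by a series of exchange arguments (Lemma~21), and then analyzes the supports of central words in five configurations. We replace all of this by the three-paragraph proof of Lemma~\ref{lemSmallest}.

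\subsection{Structure of the Paper}

Section~\ref{secFormula} proves the exact formula (Theorem~\ref{thmFormula}). Section~\ref{secAsymptotic} treats three balls of fixed radius for large $n$. The characterization from~\cite{JLLP} is Theorem~\ref{thmThree}. The additional result for $q=6$, on which neither of these theorems depends, is Theorem~\ref{thmSix}. Section~\ref{secConclusion} contains closing remarks.

\section{The Exact Size of the Intersection}\label{secFormula}

Let $q,s\ge2$. The \emph{type} of a position $h$ is the partition of $[1,s]$ in which $m$ and $m'$ share a block exactly when $c_h^m=c_h^{m'}$. Let $\cP$ be the set of partitions of $[1,s]$ into at most $q$ blocks. For $P\in\cP$, we write $|P|$ for its number of blocks, $P(m)$ for its block containing $m$, and $p_P$ for the number of positions of type $P$. We use the convention $0^0=1$.

\begin{theorem}[{\cite[Theorem~3]{JLLP}}]\label{thmFormula}
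Let $S=\{\bc^1,\dots,\bc^s\}\subseteq\Z_q^n$ and $T=(t_1,\dots,t_s)$. Let $\cJ$ be the set of tuples of nonnegative integers $j_{P,B}$, indexed by $P\in\cP$ and $B\in P\cup\{\emptyset\}$, such that
\[
\text{(i)}\ \sum_{B}j_{P,B}=p_P\ \text{ for all }P\in\cP,
\qquad
\text{(ii)}\ \sum_{P\in\cP}\bigl(p_P-j_{P,P(m)}\bigr)\le t_m\ \text{ for all }m\in[1,s].
\]
Then
\begin{equation}\label{eqFormula}
|I_T(S)|=\sum_{j\in\cJ}\ \prod_{P\in\cP}\frac{p_P!}{\prod_{B\in P\cup\{\emptyset\}}j_{P,B}!}\,(q-|P|)^{j_{P,\emptyset}}.
\end{equation}
\end{theorem}

\begin{proof}
In a position of type $P$, each block has its own symbol, and the remaining $q-|P|$ symbols match no center. The distributive law therefore gives
\begin{equation}\label{eqProduct}
\sum_{\bu\in\Z_q^n}\ \prod_{m=1}^s x_m^{\,n-d(\bu,\bc^m)}
=\prod_{P\in\cP}\Bigl(q-|P|+\sum_{B\in P}\prod_{m\in B}x_m\Bigr)^{p_P}.
\end{equation}
Expand the right side by the multinomial theorem. Each tuple $j$ satisfying (i) yields one term, whose coefficient is the product in~\eqref{eqFormula} and whose degree in $x_m$ is $\sum_P j_{P,P(m)}$. Now add the coefficients of all monomials of degree at least $n-t_m$ in $x_m$ for every $m$. The left side gives $|I_T(S)|$. On the right side the degree condition is (ii), because $\sum_Pp_P=n$.
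\end{proof}

\begin{remark}
In the notation of~\cite{JLLP}, $P$ is $P_{k,i}$ with $k=|P|$, the variable of its $l$th block is $j_{k,i}^l$, and $j_{P,\emptyset}$ is $j_{k,i}^{k+1}$. For $q>s$, formula~\eqref{eqFormula} is case~(a) of their theorem. For $q\le s$, the factor $0^{j_{P,\emptyset}}$ forces $j_{P,\emptyset}=0$ whenever $|P|=q$, which gives case~(b).
\end{remark}

\section{Asymptotic Results for Three Balls}\label{secAsymptotic}

From now on, all radii are equal and $q\ge3$. Our first lemma says that, for large $n$, two triples are ranked by the first radius at which their intersection sizes differ.

\begin{lemma}\label{lemCompare}
For every $q$ and $t\ge1$, there is an integer $n_0(q,t)\ge3t$ with the following property. Let $n\ge n_0(q,t)$ and $0\le k\le t$, and let $S,U\subseteq\Z_q^n$ be triples such that $|I_i(S)|=|I_i(U)|$ for $0\le i<k$ and $|I_k(S)|>|I_k(U)|$. Then $|I_t(S)|>|I_t(U)|$.
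\end{lemma}

\begin{proof}
The set $I_t(S)\supseteq I_k(S)$ is nonempty, so we may assume that $I_t(U)$ is nonempty too. Three words within distance $t$ of a common word coincide outside some set of $3t$ positions. Restrict each of $S$ and $U$ to its own such set, obtaining $S',U'\subseteq\Z_q^{3t}$, and put $\delta_i=|I_i(S')|-|I_i(U')|$. Sorting words by their number $j$ of disagreements with the centers in the other $n-3t$ positions, we get
\[
|I_i(S)|-|I_i(U)|=\sum_{j=0}^i w_j\,\delta_{i-j},\qquad\text{where } w_j=\binom{n-3t}{j}(q-1)^j.
\]
Since $w_0=1$, taking $i=0,\dots,k$ in turn shows that $\delta_i=0$ for $i<k$ and $\delta_k\ge1$. Also $|\delta_i|\le q^{3t}$ for all $i$. Hence $|I_t(S)|-|I_t(U)|\ge w_{t-k}-q^{3t}\sum_{j<t-k}w_j$. This bound is a polynomial in $n$ with positive leading coefficient, and the polynomial depends only on $q$, $t$ and $k\le t$. The claim follows.
\end{proof}

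\subsection{Configurations with the Largest Intersection}

Fix $d\ge2$ and put $r=\lceil d/2\rceil$. If $\dmin(S)\ge d$, then $I_i(S)$ is empty for $i<r$ by the triangle inequality. So only radii $t\ge r$ are of interest, and Lemma~\ref{lemCompare} directs us to $I_r(S)$.

For a triple $S=\{\bc^1,\bc^2,\bc^3\}$, call a position \emph{rainbow} if the centers have three different symbols there. Every other position has a \emph{majority symbol}, shared by at least two centers. A \emph{majority word} has the majority symbol in every non-rainbow position and is arbitrary elsewhere.

Let $b$ be the number of rainbow positions, and let $a_i$ be the number of non-rainbow positions in which $\bc^i$ is in the minority. Then $d(\bc^i,\bc^j)=a_i+a_j+b$ for $i\ne j$. Thus all three distances equal $d$ if and only if each $a_i$ equals
\[
a=(d-b)/2.
\]
In this case we call $S$ a \emph{$(d,b)$-triple}. As $q\ge3$, the types of the positions can be prescribed freely, so such triples exist whenever $0\le b\le d$, $b\equiv d\pmod 2$ and $n\ge3d/2$. By Theorem~\ref{thmFormula}, all $(d,b)$-triples in $\Z_q^n$ have the same value of $|I_t(S)|$.

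\begin{lemma}\label{lemSmallest}
Let $S\subseteq\Z_q^n$ be a triple with $\dmin(S)\ge d$, and let $r=\lceil d/2\rceil$.
\begin{itemize}
\item[(a)] For even $d$, the size $|I_r(S)|$ is $1$ if $S$ is a $(d,0)$-triple, and $0$ otherwise.
\item[(b)] For odd $d$, the size $|I_r(S)|$ is $q$ if $S$ is a $(d,1)$-triple, $6$ if $S$ is a $(d,3)$-triple, and at most $2$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
For a word $\bu$ and $i\ne j$, consider the excess in the triangle inequality,
\[
\eps_{ij}=d(\bu,\bc^i)+d(\bu,\bc^j)-d(\bc^i,\bc^j).
\]
A position $h$ contributes $0$ to it if $u_h\in\{c_h^i,c_h^j\}$. Otherwise it contributes $2$ if $c_h^i=c_h^j$, and $1$ if $c_h^i\ne c_h^j$. For $\bu\in I_r(S)$ we have
\begin{equation}\label{eqExcess}
0\le\eps_{ij}\le 2r-d(\bc^i,\bc^j)\le1.
\end{equation}
No position can then contribute $2$, so every word of $I_r(S)$ is a majority word.

Suppose that $S$ is a $(d,b)$-triple. A majority word $\bu$ that agrees with $\bc^i$ in $\beta_i$ rainbow positions satisfies
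\begin{equation}\label{eqMajority}
d(\bu,\bc^i)=a+b-\beta_i=r+\lfloor b/2\rfloor-\beta_i.
\end{equation}
So $|I_r(S)|$ counts the ways to fill the rainbow positions with $\beta_1,\beta_2,\beta_3\ge\lfloor b/2\rfloor$. Since $\beta_1+\beta_2+\beta_3\le b$, there are none unless $b$ is $0$, $1$ or $3$. For these values there are $1$, $q$ and $3!$, respectively.

Otherwise some distance exceeds $d$, say $d(\bc^1,\bc^2)>d$. If $\bu\in I_r(S)$, then~\eqref{eqExcess} forces $d$ to be odd and $\eps_{12}=0$. In each rainbow position, $\bu$ therefore copies $\bc^1$ or $\bc^2$. The first option adds $1$ to $\eps_{23}$ and the second adds $1$ to $\eps_{13}$, so each is used at most once. This leaves at most two words.
\end{proof}

The characterization of the optimal triples is now immediate.

\begin{theorem}[{\cite[Theorems~25 and~26]{JLLP}}]\label{thmThree}
Let $q\ge3$, $d\ge2$, $t\ge\lceil d/2\rceil$ and $n\ge n_0(q,t)$, and let $S\subseteq\Z_q^n$ be a triple with $\dmin(S)\ge d$. If $d$ is even or $q\ne6$, then $|I_t(S)|=N_t^q(3,d)$ if and only if $S$ is a $(d,b)$-triple with
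\[
b=\begin{cases}
0&\text{for even }d,\\
3&\text{for odd $d$ and }q<6,\\
1&\text{for odd $d$ and }q>6.
\end{cases}
\]
If $d$ is odd and $q=6$, then $|I_t(S)|=N_t^q(3,d)$ only if $S$ is a $(d,1)$-triple or a $(d,3)$-triple.
\end{theorem}

\begin{proof}
The listed triples exist, since $n\ge3t\ge3d/2$. By Lemma~\ref{lemSmallest}, each of them has a larger intersection at radius $r$ than any unlisted triple with minimum distance at least $d$. At smaller radii all these intersections are empty. By Lemma~\ref{lemCompare}, the strict inequality persists at radius $t$. Finally, $(d,b)$-triples with the same $b$ have intersections of equal size.
\end{proof}

\begin{remark}
The parameter $A$ of~\cite{JLLP} counts the positions in which one chosen center differs from both of the others, so $A=a+b=(d+b)/2$. The values $b=0,1,3$ thus correspond to the values $A=d/2,\,(d+1)/2,\,(d+3)/2$ in their Theorem~25. Their Theorem~26 says that the maximum is attained with all three distances equal to $d$, which Theorem~\ref{thmThree} gives for every $q\ge3$.
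\end{remark}

\subsection{The Alphabet of Size Six}

For $q=6$ and odd $d$, the two candidates tie at radius $r$. The same tools separate them at radius $r+1$.

\begin{theorem}\label{thmSix}
Let $q=6$, let $d\ge3$ be odd, and let $t\ge r=(d+1)/2$ and $n\ge n_0(6,t)$. The triples $S\subseteq\Z_6^n$ with $\dmin(S)\ge d$ and $|I_t(S)|=N_t^6(3,d)$ are exactly
\begin{itemize}
\item the $(d,1)$-triples and the $(d,3)$-triples, if $t=r$;
\item the $(d,3)$-triples, if $t>r$ and $d\le9$;
\item the $(d,1)$-triples, if $t>r$ and $d\ge11$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lemSmallest} covers $t=r$. For $t>r$, we compute $|I_{r+1}(S)|$ for a $(d,b)$-triple $S$ with $b\in\{1,3\}$.

First, suppose that $\bu\in I_{r+1}(S)$ differs from the centers in one of the $n-3a-b$ positions where they all agree. Correcting this symbol gives one of the six words of $I_r(S)$, all of which are majority words. Conversely, changing one such symbol in a word of $I_r(S)$ gives a word of $I_{r+1}(S)$. There are therefore $6\cdot5\,(n-3a-b)$ words of this kind.

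Now consider the remaining words $\bu\in I_{r+1}(S)$. We have $\eps_{23}\le2(r+1)-d=3$. Hence, among the $a$ positions where $\bc^1$ is in the minority, $\bu$ departs from the majority at most once. Such a departure changes the vector of distances to the centers by $(-1,1,1)$, in $a$ ways, or by $(0,1,1)$, in $4a$ ways. The symmetric statements hold for $\bc^2$ and $\bc^3$. Let $\bv$ be the total change. By~\eqref{eqMajority}, the word lies in $I_{r+1}(S)$ exactly when
\[
\beta_i\ge v_i-1\ \text{ for all }i\quad(b=1),\qquad\qquad
\beta_i\ge v_i\ \text{ for all }i\quad(b=3).
\]
The table sorts all $(1+5a)^3$ choices of departures by $\bv$ and gives the number of fillings of the rainbow positions that meet these conditions.
\[
\begin{array}{c|c|c|c}
\bv\text{, up to order}&\text{choices}&\text{fillings for }b=1&\text{fillings for }b=3\\ \hline
(0,0,0)&1&6&6^3=216\\
(-1,1,1),\ (0,1,1)&15a&6&6^3-2\cdot5^3+4^3=30\\
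(0,0,2)&3a^2&1&3\cdot5+1=16\\
(0,1,2)&24a^2&1&3\\
(1,1,1)&a^3&6&6\\
(1,1,2)&48a^2+12a^3&1&0\\
(1,2,2),\ (2,2,2)&112a^3&0&0
\end{array}
\]
Adding up, we obtain
\[
|I_{r+1}(S)|=30(n-3a-b)+
\begin{cases}
6+90a+75a^2+18a^3&\text{for }b=1,\\
216+450a+120a^2+6a^3&\text{for }b=3.
\end{cases}
\]
Write $d=2e+1$, so that $a=e$ for $b=1$ and $a=e-1$ for $b=3$. The value for $b=1$ minus the value for $b=3$ is then
\[
12e^3-27e^2-138e+96.
\]
For $e=1,2,3,4$ this equals $-57,-192,-237,-120$. For $e\ge5$ it is positive, because $e(12e-27)\ge165>138$. Lemma~\ref{lemCompare} with $k=r+1$ and Theorem~\ref{thmThree} complete the proof.
\end{proof}

\subsection{The Value of $N_t^q(3,d)$}

Inserting an optimal triple into~\eqref{eqProduct} gives the maximum itself.

\begin{corollary}
Let $q\ge3$, $d\ge2$, $t\ge\lceil d/2\rceil$ and $n\ge n_0(q,t)$. Take $b$ from Theorem~\ref{thmSix} if $q=6$ and $d$ is odd, and from Theorem~\ref{thmThree} otherwise, and let $a=(d-b)/2$. Then $N_t^q(3,d)$ is the sum of the coefficients of the monomials $x^iy^jz^k$ with $i,j,k\ge n-t$ in
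\[
(xyz+q-1)^{n-3a-b}\,\bigl((x+yz+q-2)(y+xz+q-2)(z+xy+q-2)\bigr)^a\,(x+y+z+q-3)^b.
\]
\end{corollary}

\section{Conclusion}\label{secConclusion}

The exact formula of~\cite{JLLP} is the multinomial expansion of the product~\eqref{eqProduct}. The description of the optimal triples, for fixed $q\ge3$, $d\ge2$ and $t\ge\lceil d/2\rceil$ and large $n$, rests on the fact that at radius $\lceil d/2\rceil$ each triangle inequality has excess at most one. Going one radius further removes the exception $q=6$.

We have not tried to optimize the threshold $n_0(q,t)$, and our arguments do not identify the optimal triples for all radii when $n$ lies below it. It would also be interesting to know how far~\eqref{eqExcess}, which holds for any number of centers, can take the corresponding problem for four or more balls.

\begin{thebibliography}{99}

\bibitem{Lev}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

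\bibitem{YB}
E.~Yaakobi and J.~Bruck, ``On the uncertainty of information retrieval in associative memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2155--2165, 2019.

\bibitem{JLLP}
V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``The size of the intersection of $q$-ary Hamming balls,'' arXiv:2606.09158, 2026.

\bibitem{CHLL}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, \emph{Covering Codes}. Elsevier, 1997.

\bibitem{Hon}
I.~Honkala, ``On the intersection and unions of Hamming spheres,'' in \emph{The Very Knowledge of Coding}, 1987, pp.~70--81.

\bibitem{VWV}
B.~Vu, S.~Wang, and V.~K. Vu, ``List reconstruction problem with list size two,'' arXiv:2605.23638, 2026.

\bibitem{ITW}
V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``On the intersections of $q$-ary Hamming balls,'' in \emph{Proc. IEEE Information Theory Workshop (ITW)}, 2025.

\bibitem{GNR}
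J.~Gramm, R.~Niedermeier, and P.~Rossmanith, ``Fixed-parameter algorithms for Closest String and related problems,'' \emph{Algorithmica}, vol.~37, pp.~25--42, 2003.

\bibitem{Amir}
A.~Amir, G.~M. Landau, J.~C. Na, H.~Park, K.~Park, and J.~S. Sim, ``Consensus optimizing both distance sum and radius,'' in \emph{Proc. String Processing and Information Retrieval (SPIRE)}, 2009.

\bibitem{ZC}
Y.-X. Zhang and J.-L. Chen, ``The quantum Hamming bound in arbitrary local dimension,'' arXiv:2606.22538, 2026.

\bibitem{Kro}
D.~Krotov, ``On calculation of the interweight distribution of an equitable partition,'' arXiv:1303.0002, 2013.

\end{thebibliography}

\end{document}
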